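# The Value of Truncation in Multi-round Scoring Elections with Round-up Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Top-truncated ballots are known to help manipulators under some voting rules and not under others. We ask what decides this, and how large the help can be, for multi-round scoring rules, in which each round applies a scoring vector and drops a prescribed number of candidates. Throughout, the manipulators want a given candidate to win, unranked candidates receive the lowest score, and ties are broken in the manipulators' favor. We show that truncation never helps if and only if the last $b$ scores are equal in every round that drops $b$ candidates. For each rule we determine, through linear programs, the constant $\rho$ such that replacing $n$ manipulators who may truncate takes, in the worst case, $\rho n+O(1)$ who may not. For each fixed rule we classify weighted coalitional manipulation, with and without truncation, as in P or NP-complete. We do the same for deciding whether a candidate can still win when only the tops of the weighted ballots are visible. This last result shows that a polynomial-time claim of Menon and Larson about eliminate(veto) is false unless P = NP.

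## 1 Introduction

A group of agents that decides by voting must choose a voting rule, and it must also choose which ballots to accept. Asking for a complete ranking is burdensome, so many elections let voters rank a few candidates and stop. This concession is also available to a coalition that votes strategically. The designer would therefore like to know how much the coalition gains from it.

Narodytska and Walsh [11] studied this issue for Borda, STV and Copeland. They proved that truncation creates no new manipulations under STV, and asked for other rules with this property. Menon and Larson [9], whose paper is our starting point, added eliminate(veto) and found the complexity of weighted manipulation for several families of rules. Both papers observe three kinds of behavior. Truncation may change nothing, it may create manipulations while leaving the complexity unchanged, or it may make a hard problem easy. Neither paper gives a criterion for these cases, and the effect on coalition size is examined only experimentally [11]. Related work treats campaigns with truncated ballots [1] and voting with ties [6]. For complete ballots, weighted manipulation is classified for one-round scoring rules [3,7] and for rules that eliminate one candidate at a time [2]. Particular combinations of stages are studied in [5,10].

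We ask which feature of a rule determines its behavior, and how many complete ballots a truncated ballot is worth. We answer both questions for multi-round scoring rules with round-up scoring and favorable tie-breaking. This class includes the round-up scoring rules, the scoring elimination rules and the runoff rule of [9]. Two features of a round turn out to matter: whether its *losing* positions have equal scores, and whether its *surviving* positions do. The first decides whether truncation helps. Together they decide the complexity of weighted manipulation for a fixed rule. We also classify the evaluation problem of [9], in which only the tops of the ballots are known.

The main obstacle is that a candidate can usually win through many different sequences of eliminations. We construct non-manipulators who close off all of these but one, whatever the scoring vectors are. The longer proofs are in the appendix.

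## 2 Preliminaries

Let $C$ be a set of $m\ge2$ candidates. A *top order*, or ballot, is a linear order on a non-empty subset of $C$. It is *complete* if it ranks all of $C$. A *profile* gives each ballot a non-negative weight, and $|V|$ is the total weight of a profile $V$. A *signed profile* may also have negative weights.

We identify a ballot with the profile that gives it weight 1, and a random ballot with its distribution. In weighted problems we allow rational weights, written in binary, since clearing denominators does not change the winners.

### 2.1 Voting Protocols

A **multi-round scoring rule** $F$ consists of integers $m=m_1>\dots>m_T>m_{T+1}=1$ and, for each round $t\le T$, a non-constant rational scoring vector $\alpha^t$. We normalize it so that
$$1=\alpha^t_1\ge\dots\ge\alpha^t_{m_t}=0.$$
In round $t$, every ballot is restricted to the $m_t$ remaining candidates. The $i$th candidate on the restricted ballot receives $\alpha^t_i$, and unranked candidates receive 0. This is the *round-up* scheme of [9,11]. The $r_t=m_{t+1}$ candidates with the highest totals survive, and the other $b_t=m_t-r_t$ are dropped. A candidate is *a winner* if it survives all rounds under some way of breaking ties. Rules of this kind go back to Smith [14].

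Ordinary scoring rules have $T=1$. Scoring elimination rules, such as STV, Baldwin's rule and eliminate(veto), have $b_t=1$ for all $t$. A scoring rule *with runoff* has $T=2$ and $r_1=2$.

**Definition 1.** Round $t$ is *top-flat* if $\alpha^t_{r_t}=1$, *bottom-flat* if $\alpha^t_{r_t+1}=0$, and *flat* if it is both.

Thus a flat round uses $r_t$-approval. Let $A_t$ be the mean of the first $r_t$ entries of $\alpha^t$, and let $B_t$ be the mean of the last $b_t$. Then $A_t>B_t$, and we put
$$\delta_t=\frac{B_t}{A_t-B_t}.$$
Round $t$ is bottom-flat exactly when $\delta_t=0$.

### 2.2 Manipulation

**Definition 2 (CWCM [3]).** An instance of Constructive Weighted Coalitional Manipulation consists of the non-manipulators' profile $S$, the manipulators' weights, and a candidate $p$. The question is whether the manipulators can cast one ballot each so that $p$ is a winner. In the *complete* version all ballots are complete. In the *truncated* version all voters may use top orders.

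For a set $R$ of size $m_t$, let $\mathrm{sc}_P(c,R)$ be the score of $c$ from the signed profile $P$ when the candidates in $R$ remain. A *chain* for $p$ is a sequence
$$C=C_1\supset\dots\supset C_{T+1}=\{p\},\qquad |C_t|=m_t.$$
Write $L_t=C_t\setminus C_{t+1}$ and $L_{T+1}=\{p\}$. Given a chain, the *gaps* of $P$ in round $t$ form the vector
$$g_t(P)=\big(\mathrm{sc}_P(y,C_t)-\mathrm{sc}_P(z,C_t)\big)_{y\in C_{t+1},\ z\in L_t}.$$
Let $g=(g_1,\dots,g_T)$. These maps are linear, and we compare vectors coordinatewise. Candidate $p$ is a winner of $P$ if and only if $g(P)\ge0$ for some chain for $p$. Any two chains differ only by a renaming of the candidates.

The following is immediate from the definitions.

**Observation 1.** For a complete ballot, the mean of the round-$t$ gaps is at most $A_t-B_t$. For a ballot that ranks exactly $C_{t+1}$, it equals $A_t$.

### 2.3 Computational Complexity

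In all complexity statements the rule $F$, and hence $m$, is fixed. Our reductions start from Partition: given positive integers $k_1,\dots,k_n$ with sum $2K$, does some subset sum to $K$? We package them in one lemma.

**Lemma 1.** *Fix a non-empty set $\mathcal B$ of ballots, and let $\gamma$ be $g$ or some $g_t$. Suppose that $\{\gamma(\sigma):\sigma\in\mathcal B\}$ has no greatest element. Then it is NP-hard to decide, given positive weights $w_i$ and a profile $Q$, whether there are $\sigma_i\in\mathcal B$ with $\sum_iw_i\gamma(\sigma_i)\ge\gamma(Q)$.*

## 3 Constructive Manipulation

We first state the construction behind our lower bounds. It extends Coleman and Teague's use of a cyclic profile to make the first elimination decide the winner [2].

**Lemma 2 (Locking).** *Fix $F$ and a chain for $p$. Given a profile $Q$ and a bound $W$, one can compute each of the following in polynomial time.*

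*(a) A profile $S$ of top orders, integral if $Q$ is, such that for every profile $V$ with $|V|\le W$, candidate $p$ is a winner of $S+V$ if and only if $g(V)\ge g(Q)$.*

*(b) For any chosen round $t$, a profile $S$ of complete ballots such that for every profile $V$ with $|V|\le W$, candidate $p$ is a winner of $S+V$ if and only if $g_t(V)\ge g_t(Q)$.*

### 3.1 Rules on which Truncation has No Impact

We say that truncation has *no impact* on $F$ if, whatever the other votes are, every weighted coalition that can make a candidate a winner can do so with complete ballots.

Given a chain and a ballot $\tau$, let $\tau^*$ be the following random completion of $\tau$. Append the unranked members of $L_{T+1}$, then those of $L_T$, and so on down to $L_1$, putting each group in uniformly random order. Voting in reverse order of elimination is an idea used for eliminate(veto) in [2,9].

**Theorem 1.** *Truncation has no impact on $F$ if and only if every round is bottom-flat. If some round is not, truncation helps even a single weighted manipulator facing only complete ballots.*

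*Proof.* Compare $\tau$ with any realization of $\tau^*$ in round $t$. Ranked candidates keep their scores, and unranked survivors can only gain. The unranked members of $L_t$ lie within the last $b_t$ positions, so they still receive 0 if the round is bottom-flat. Hence no gap decreases. Completing every ballot along a winning chain therefore keeps $p$ a winner.

Conversely, suppose $B_t>0$. Let $\tau$ rank exactly $C_{t+1}$, and apply Lemma 2(b) with $Q=\tau$ and $W=1$. A manipulator of weight 1 succeeds with $\tau$. By Observation 1, no complete ballot succeeds. Clearing denominators gives integer weights. ∎

**Corollary 1.** *Truncation has no impact on any scoring elimination rule, or on any multi-round rule that uses plurality in every round.*

Narodytska and Walsh remark, without proof, that partial votes do affect Baldwin's rule [11]. Corollary 1 shows that they create no new constructive manipulations under round-up scoring. We make no claim about other schemes.

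### 3.2 Coalition Size

We next measure the impact where there is one. Let $\varphi(n)$ be the least number with the following property. Whenever at most $n$ manipulators of weight 1 can make $p$ a winner against an integral profile of top orders, at most $\varphi(n)$ such manipulators can do so with complete ballots.

Fix a chain. For each ballot $\tau$, consider the linear program
$$\lambda(\tau)=\min\{\,|x| : x\text{ is a fractional profile of complete ballots with } g(x)\ge g(\tau)\,\}.$$
We call $\rho(F)=\max_\tau\lambda(\tau)$ the **truncation factor** of $F$.

To see that these programs are feasible, let $U_t$ be the random complete ballot that lists $C_{t+1},L_t,L_{t-1},\dots,L_1$, with each group in uniformly random order. Its gaps equal $A_t-B_t$ in round $t$. They are non-negative in earlier rounds and zero in later ones. So all gaps of $\sum_tU_t$ are positive.

**Theorem 2.** *For every $F$ there is a constant $c_F$ such that $\rho(F)\,n\le\varphi(n)\le\rho(F)\,n+c_F$ for all $n\ge1$.*

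*Proof.* Take a successful manipulation by at most $n$ voters, and a chain along which it wins. Replace each of its ballots by an optimal solution of that ballot's program. No gap decreases, and the total weight is at most $\rho n$. Rounding down the weights of the $m!$ complete ballots lowers each gap by at most $m!$. A fixed integral multiple of $\sum_tU_t$ repairs this loss.

For the lower bound, choose $\tau$ with $\lambda(\tau)=\rho$. Apply Lemma 2(a) with $Q=n\tau$ and $W=\max(n,\rho n)$. Then $n$ manipulators succeed by casting $\tau$. A successful profile $V$ of complete ballots with $|V|<\rho n$ would satisfy $g(V/n)\ge g(\tau)$, contradicting $\lambda(\tau)=\rho$. ∎

The factor can be estimated directly from the scoring vectors.

**Theorem 3.** *For every $F$,*
$$1+\max_t\delta_t\ \le\ \rho(F)\ \le\ 1+\sum_t\delta_t\ \le\ m-T.$$
*In particular, if all rounds other than $t$ are bottom-flat, then $\rho(F)=A_t/(A_t-B_t)$.*

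*Proof.* If $\tau$ ranks exactly $C_{t+1}$, Observation 1 gives $\lambda(\tau)\ge A_t/(A_t-B_t)=1+\delta_t$.

Now take any $\tau$, and suppose it leaves $u$ members of $L_t$ unranked. Under $\tau^*$, each of them expects the mean of the last $u$ entries of $\alpha^t$, which is at most $B_t$. Ranked candidates keep their scores and nobody loses points, so every round-$t$ gap falls by at most $B_t$. Adding $\delta_tU_t$ restores this amount and harms no other round. Hence $\tau^*+\sum_t\delta_tU_t$ is feasible.

Finally, $\alpha^t_{m_t}=0$ gives $B_t\le A_t(b_t-1)/b_t$, and so $\delta_t\le b_t-1$. Since $\sum_tb_t=m-1$, the last inequality follows. ∎

This gives $\rho$ in closed form for every scoring rule, with or without a runoff. When several rounds are not bottom-flat, one may ask whether their advantages add up. For Borda they do not add up at all, and for other vectors they can add up almost fully.

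**Theorem 4.**

*(a) If every round uses the Borda vector, then $\rho(F)=1+\max_t\delta_t=1+\max_t\frac{b_t-1}{m_t}<2$.*

*(b) For every $q\ge1$ and $\varepsilon\in(0,1)$, some rule has exactly $q$ rounds that are not bottom-flat and satisfies $\rho(F)-1\ge(1-\varepsilon)\,q\max_t\delta_t\ge(1-\varepsilon)\sum_t\delta_t$.*

### 3.3 Complexity of Weighted Manipulation

Part (a) of the next theorem extends the classifications of [2,7] to arbitrary elimination schedules and arbitrary sequences of vectors. Part (b) does the same for the round-up results of [9].

**Theorem 5.** *Let $F$ be a fixed multi-round scoring rule.*

*(a) CWCM with complete ballots is in P if every round is flat, and is NP-complete otherwise.*

*(b) CWCM with truncated ballots is in P if the first round is top-flat and every later round is flat, and is NP-complete otherwise.*

*Proof.* The ballots and a chain form a certificate, so both problems are in NP.

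Call a ballot *perfect* in round $t$ if it gives 1 to all of $C_{t+1}$ and 0 to all of $L_t$. Every gap of a ballot is at most 1, and each individual gap equals 1 for some complete ballot. So, for either set of ballots, the vectors $g_t(\sigma)$ have a greatest element exactly when some ballot is perfect in round $t$. Likewise, the vectors $g(\sigma)$ have a greatest element exactly when one ballot is perfect in all rounds.

In the latter case CWCM is in P. For each of the constantly many chains for $p$, let all manipulators cast that chain's perfect ballot, and test the gaps.

(a) If all rounds are flat, the ballot listing $L_{T+1},L_T,\dots,L_1$ is perfect throughout. If round $t$ is not flat, no complete ballot is perfect in it. Lemma 1 with $\gamma=g_t$ and Lemma 2(b) then give hardness.

(b) Under the stated condition, the ballot listing $L_{T+1},\dots,L_2$ and omitting $L_1$ is perfect throughout. Conversely, suppose some ballot is perfect throughout. It gives 1 to all of $C_2$ in round 1, so that round is top-flat and the ballot ranks all of $C_2$. Its restriction is therefore complete in every later round, and those rounds must be flat. If the condition fails, Lemma 1 with $\gamma=g$ and Lemma 2(a) give hardness. ∎

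Theorems 1 and 5 identify the three kinds of behavior from the introduction.

**Corollary 2.** *Every fixed multi-round scoring rule falls under exactly one of the following cases.*

1. *All rounds are bottom-flat. Truncation has no impact, and the two versions of CWCM are both in P or both NP-complete.*
2. *The first round is top-flat but not bottom-flat, and all later rounds are flat. Truncation creates manipulations and takes CWCM from NP-complete to P.*
3. *Neither condition holds. Truncation creates manipulations, and both versions are NP-complete.*

## 4 Evaluation when there is Uncertainty about the Votes

We now suppose that only the top of each ballot has been revealed.

**Definition 3 (Evaluation).** An instance consists of weighted top orders and a candidate $p$. The question is whether one can append zero or more candidates to each ballot so that $p$ is a winner.

This is Evaluation under Top-truncated Uncertainty from [9] with probability threshold zero. Equivalently, it is the weighted version of extension bribery [1] with zero costs. By our definition of a top order, every voter reveals at least a first choice.

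**Theorem 6.** *For a fixed rule $F$, Evaluation is in P if $T=1$, or if $T=2$ and the first round uses plurality. It is NP-complete for every other rule. If empty revealed ballots are allowed, it is in P for $T=1$ and NP-complete for $T\ge2$.*

*Proof.* In the easy cases, extending the ballots affects only the last round. Appending $p$ wherever it is missing, and nothing else, maximizes the score of $p$ in that round and minimizes all other scores. It suffices to test this one extension.

Membership in NP is clear. In each remaining case, choose a round $t<T$ and an index $i$ with $\alpha^t_i>\alpha^t_{i+1}$ by the first applicable rule below.

- If the first round is not plurality, take $t=1$ and $i\ge2$.
- If $T\ge3$, take $t=2$ and any such $i$.
- If empty ballots are allowed, take $t=1$ and any such $i$.

Put $j=\min(i-1,b_t)$. Since $r_t\ge2$, we have $j+1\le i<i+1\le j+r_t$. Hence $\alpha^t_{j+1}>\alpha^t_{j+r_t}$.

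Fix a chain. Let the prefix $\pi$ list $j$ members of $L_t$, preceded by one member of $L_1$ if $t=2$. It is non-empty under the first two rules. Let $\mathcal B$ be the set of its extensions. Fix $z\in L_t$, chosen from $\pi$ if $j\ge1$.

For each $y\in C_{t+1}$, the round-$t$ gap between $y$ and $z$ is maximized only by extensions that give $y$ the score $\alpha^t_{j+1}$. But every extension gives some member of $C_{t+1}$ at most $\alpha^t_{j+r_t}$. So $g_t$ has no greatest value on $\mathcal B$.

Take an instance from Lemma 1, and create for each $w_i$ a voter of that weight who reveals $\pi$. Add the profile of Lemma 2(b), whose ballots are complete and cannot be extended. This is the required reduction. ∎

The hardness of Evaluation for plurality with runoff in [9] uses empty ballots, so it agrees with Theorem 6. However, Theorem 20 of [9] states that Evaluation for eliminate(veto) is in P for a bounded number of candidates. That statement uses the unique winner model, so we give a direct reduction that does not depend on ties.

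**Theorem 7.** *Evaluation for 3-candidate eliminate(veto) is NP-hard, however ties are handled.*

*Proof.* Given a Partition instance, create one voter of weight $2K+1$ with ballot $(p,a,c)$. For each $k_i$, create a voter of weight $2k_i$ who reveals $(c)$.

Let $x$ and $y$ be the total weights of the latter voters who put $p$ and $a$ second, respectively. Both are even, and $x+y\le4K$. The first-round scores of $c$, $p$ and $a$ are $4K$, $2K+1+x$ and $2K+1+y$. By parity $c$ is never tied, and it is eliminated exactly when $x=y=2K$.

In that case $p$ beats $a$ by $4K+1$ to $2K$. Otherwise $p$ is eliminated, or loses the final to $c$ by $2K+1$ to $4K$. So $p$ can win if and only if a partition exists. ∎

The argument in [9] completes each ballot in reverse order of elimination. When the candidate to be eliminated already appears in the revealed part, this puts a different candidate last, who may then be eliminated too early. By Theorem 18 of [9], our reduction also contradicts their Theorem 21 on individual manipulation, unless P = NP.

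## 5 Conclusion and Future Work

For multi-round scoring rules with round-up scoring and favorable tie-breaking, we have determined when truncation helps a constructive coalition, by what factor it can shrink that coalition, and how it affects the complexity of weighted manipulation. Table 1 lists some consequences, several of which were previously known for individual rules.

| Rule | $\rho$ | CWCM, complete | CWCM, truncated | Evaluation |
|---|---|---|---|---|
| Plurality | $1$ | P | P | P |
| Borda | $2-2/m$ | NP-c | P | P |
| Veto | $m-1$ | NP-c | P | P |
| Plurality with runoff | $1$ | NP-c | NP-c | P |
| Borda with runoff | $2-3/m$ | NP-c | NP-c | NP-c |
| Veto with runoff | $m-2$ | NP-c | P | NP-c |
| STV, Baldwin | $1$ | NP-c | NP-c | NP-c |
| eliminate(veto) | $1$ | P | P | NP-c |

*Table 1. Results for fixed $m\ge4$. In Evaluation, every voter reveals at least one candidate.*

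Several questions remain. We have not treated destructive manipulation, the round-down and average schemes, or rules such as Nanson's, where the number of candidates dropped depends on the votes. Our complexity results also rely on $m$ being fixed, since eliminate(veto) is hard to manipulate when $m$ is unbounded [4]. Finally, the programs defining $\rho$ have $m!$ variables, and we do not know whether $\rho$ can be computed in time polynomial in the description of the rule.

## Appendix: Proofs

### Proof of Lemma 1

Let $G=\gamma(\mathcal B)\subset\mathbb Q^d$, and consider the pointed polyhedron $\mathrm{conv}(G)-\mathbb R^d_{\ge0}$. Its vertices belong to $G$. If it had only one vertex, that vertex would be the greatest element of $G$. So it has at least two. The graph of vertices and bounded edges of a pointed polyhedron is connected [13], and hence there is a bounded edge $[u,v]$.

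Choose a linear functional whose maximizers on the polyhedron are exactly this edge. Its coefficients are non-negative because it is bounded above, and non-zero because the edge is bounded. The points of $G$ on the edge are $u+\theta(v-u)$ for $\theta$ in a finite set $\Theta\subset[0,1]\cap\mathbb Q$ containing 0 and 1.

Let $W=\sum_iw_i$ and $0\le H\le W$. The vector $Wu+H(v-u)$ equals $\gamma(Q)$ for a profile $Q$ with two ballots. Suppose $\sum_iw_i\gamma(\sigma_i)\ge\gamma(Q)$. Applying the functional shows that every $\gamma(\sigma_i)$ lies on the edge, and that equality holds. So the instance asks whether $\sum_i\theta_iw_i=H$ for some $\theta_i\in\Theta$.

We finish with a digit-padding argument like those in [6,9]. Let $\theta^*$ be the least positive element of $\Theta$, and let $D$ be a common denominator of $\Theta$. Given a Partition instance, put $Z=2DK+1$. Use the $2n$ weights $k_i+Z^i$ and $Z^i$, and set
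$$H=\theta^*\Big(K+\sum_{i=1}^nZ^i\Big).$$
Let $\theta_i$ and $\theta_i'$ be the coefficients of the $i$th pair of weights. After multiplication by $D$ there are no carries in base $Z$. The equation is therefore equivalent to
$$\theta_i+\theta'_i=\theta^*\ \text{ for all } i,\qquad \sum_i\theta_ik_i=\theta^*K.$$
The first condition forces $\theta_i\in\{0,\theta^*\}$. So a solution exists exactly when a partition does. ∎

### Proof of Lemma 2

For a matrix $M$ indexed by the candidates, write $M(c,R)=\sum_{x\in R}M(c,x)$. We first realize such sums as scores. The antisymmetric case below is a version of McGarvey's construction [8]. In substance it is Saari's observation that any system of scoring vectors can imitate Borda on all subsets [12].

**Claim.** *For every rational $M$ with zero diagonal there is a signed profile $P_M$ such that*
$$\mathrm{sc}_{P_M}(c,R)=\frac{M(c,R)}{|R|-1}$$
*for every round, every set $R$ of that round's size, and every $c\in R$. If $M$ is antisymmetric, $P_M$ can be chosen to use only complete ballots.*

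*Proof.* Fix $a\ne b$. Treat $\{a,b\}$ as one block, and order the resulting $m-1$ items uniformly at random. Let $X$ and $Y$ be the sequences before and after the block. If $a,b\in R$, then $j=|X\cap R|$ is uniform on $\{0,\dots,|R|-2\}$. For any normalized vector $\alpha$ of length $|R|$, telescoping gives
$$\mathbb E[\alpha_{j+1}-\alpha_{j+2}]=\frac1{|R|-1}.$$

Consider the signed profile
$$\mathbb E\big[(X,a)-(X)-(X,b,a)+(X,b)\big],$$
where an empty ballot is omitted. It gives $a$ the score $1/(|R|-1)$ when $a,b\in R$. All other scores cancel. Next consider
$$\mathbb E\big[(X,a,b,Y)-(X,b,a,Y)\big].$$
It gives $a$ and $b$ the scores $1/(|R|-1)$ and $-1/(|R|-1)$ when both are in $R$. Again all other scores cancel. Linear combinations prove both statements. ∎

In both parts of the lemma we take $S=NP_M-Q$ for a matrix $M$ that does not depend on $Q$ or $W$. We choose $N$ so that $NP_M$ is integral, and so large that every strict comparison of scores under $P_M$ persists in $S+V$. A value $N=O(1+W+|Q|)$ suffices.

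To remove negative weights, we add equally many copies of every top order in (a), or of every complete ballot in (b). By symmetry, this changes no score difference. Since $m$ is fixed, all of this takes polynomial time.

Both parts rely on the following property of a round $j$.

> $(\ast_j)$ Every $m_j$-set $R\ne C_j$ that contains $C_{j+1}$ has a member $y\notin C_{j+1}$ with $M(y,R)>M(p,R)$.

This property prevents $C_{j+1}$ from being the set of survivors of any set other than $C_j$, since $y$ would be dropped while $p$ survives with a lower score.

**Part (a).** For $a\in L_t$ with $t\le T$, put $M(a,p)=r_t-1$ and $M(a,x)=-1$ for $x\in C_{t+1}\setminus\{p\}$. All other entries are 0. For any set $R$ containing $p$,
$$M(a,R)=|C_{t+1}\setminus R|,\qquad M(p,R)=0.$$
Thus $P_M$ gives score 0 to everyone in every $C_j$, and $g(S+V)=g(V)-g(Q)$.

A set $R$ as in $(\ast_j)$ contains some $a\in L_t$ with $t<j$. It also misses a member of $C_j\subseteq C_{t+1}$. Hence $M(a,R)>0$, and $(\ast_j)$ holds for every $j$. Working backwards from $\{p\}$, we see that $p$ can win only along the given chain. This proves (a).

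**Part (b).** First replace $Q$ by a signed profile of complete ballots with the same round-$t$ gaps. To obtain one, apply the Claim to the antisymmetric matrix with entries
$$\tfrac{m_t-1}{m_t}\big(\mathrm{sc}_Q(a,C_t)-\mathrm{sc}_Q(b,C_t)\big)\qquad(a,b\in C_t),$$
and zeros elsewhere. Its weights are $O(|Q|)$ in absolute value.

We construct an antisymmetric $M$ on $C_t$ with zero row sums. For every $j$ with $t<j\le T$, it will satisfy $(\ast_j)$ for sets $R\subseteq C_t$, together with the following.

> $(\dagger_j)$ $M(y,C_j)>M(z,C_j)$ for all $y\in C_{j+1}$ and $z\in L_j$.

Both properties survive small perturbations of $M$.

Let $\mathcal V_j$ be the space of antisymmetric matrices on $C_t$ that have zero row sums and vanish on every pair that meets $C_{j+1}$ or lies inside $L_j$. Start with $M=0$ and treat $j=t+1,\dots,T$ in turn. At the start of step $j$, the matrix $M$ lies in $\mathcal V_j$ and has the properties required for the earlier steps. Write
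$$O=C_t\setminus C_j,\qquad L=L_j,\qquad L'=L_{j+1}.$$
The sets in $(\ast_j)$ are $R=C_{j+1}\cup Y$, where $Y\subseteq O\cup L$, $|Y|=|L|$ and $Y\ne L$.

*First perturbation.* This is needed only when $|O|\ge2$ and $|L|\ge2$. For each such $Y$, choose $o\in Y\cap O$, $y\in Y\setminus\{o\}$ and $x\in L\setminus Y$.

- If $y\in O$, take the cycle $o\to y\to x\to o$.
- If $y\in L$, take the cycle $o\to y\to o'\to x\to o$, where $o'\in O\setminus\{o\}$.

The antisymmetric $\pm1$ matrix of this cycle lies in $\mathcal V_j$, and its row $o$ sums to 1 over $Y$. So the condition $M(o,Y)=0$ defines a proper subspace of $\mathcal V_j$. A small rational perturbation within $\mathcal V_j$ avoids these finitely many subspaces.

By antisymmetry, $\sum_{y\in Y}M(y,Y)=0$. Hence every $Y$ now contains a candidate $y$ with
$$M(y,R)=M(y,Y)>0=M(p,R).$$
Thus $(\ast_j)$ holds in this case.

*Second perturbation.* Define an antisymmetric matrix $J$ by
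$$J(u,x)=\frac1{|L'||L|},\qquad J(x,o)=\frac1{|L||O|},\qquad J(o,u)=\frac1{|O||L'|}$$
for $u\in L'$, $x\in L$ and $o\in O$, with zeros on all other pairs. Its row sums are zero. In all cases, replace $M$ by $M+\varepsilon J$ for a small rational $\varepsilon>0$.

The old matrix vanishes on $C_j\times C_j$. So, on $C_j$, the new row sums are positive on $L'$, negative on $L$, and zero elsewhere. This gives $(\dagger_j)$.

It remains to check $(\ast_j)$ when $|O|=1$ or $|L|=1$. Then $Y$ has one member in $O$ and $|L|-1$ members in $L$. For $u\in L'$,
$$M(u,R)=\frac{\varepsilon}{|L'|}\Big(\frac{|L|-1}{|L|}-\frac1{|O|}\Big)<0.$$
The other members of $C_{j+1}$ have sum 0. Since the sums over $R$ add up to zero, some $y\in Y$ has $M(y,R)>0\ge M(p,R)$, as required. If $j<T$, the new matrix lies in $\mathcal V_{j+1}$, and the construction continues.

*Earlier rounds.* Extend $M$ to $C$ by putting $M(y,z)=1=-M(z,y)$ for $z\in L_i$, $y\in C_{i+1}$ and $i<t$. The other new entries are 0. In $C_i$, the members of $L_i$ have sum $-r_i$, and every member of $C_{i+1}$ has a larger sum.

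So the election must reach $C_t$. There $P_M$ gives everyone 0, and $g_t(S+V)=g_t(V)-g_t(Q)$. If $C_{t+1}$ survives round $t$, then $p$ wins by the properties $(\dagger_j)$. If any other set survives, $p$ loses by the properties $(\ast_j)$. This proves (b). ∎

### Proof of Theorem 4

**Part (a).** Rescale each vector to $(m_t-1,\dots,1,0)$. This changes neither $\rho$ nor $\delta_t$. Then $B_t=(b_t-1)/2$ and $A_t-B_t=m_t/2$, so $\delta_t=(b_t-1)/m_t$. Put $\delta=\max_t\delta_t$. By Theorem 3, we may assume $\delta>0$, and it suffices to prove $\lambda(\tau)\le1+\delta$ for every $\tau$.

Let $u_t$ be the number of members of $L_t$ that $\tau$ leaves unranked, and set $r_{T+1}=0$. Put
$$e_t=\frac{u_t-1}{u_t+r_t}\ \text{ if } u_t\ge1,\qquad e_t=0\ \text{ otherwise}.$$
The fraction increases with $u_t$, so $0\le e_t\le\delta$.

Build a random complete ballot $\sigma$ from the inside out. Start with $(p)$. For $t=T,\dots,1$, do the following.

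1. Form a block from the unranked members of $L_t$, in uniformly random order. Place it at the bottom with probability $(1+e_t/\delta)/2$, and otherwise at the top.
2. Place each ranked member of $L_t$ in turn at the top or the bottom, with probability $1/2$ each.

In the profile $\delta\sigma$, every member of $C_{t+1}$ has majority margin $e_t$ over every unranked member of $L_t$. All pairs not of this form have margin zero. A candidate's Borda score in $C_t$ from this profile is $\delta(m_t-1)/2$ plus half the sum of its margins within $C_t$.

Let $x=\tau^*+\delta\sigma$. Fix a round $t$, and for $c\in C_t$ define
$$\Delta(c)=2\big(\mathrm{sc}_x(c,C_t)-\mathrm{sc}_\tau(c,C_t)\big)-\delta(m_t-1).$$
Suppose $c\in L_j$, where $j\ge t$. If $c$ is ranked in $\tau$, then
$$\Delta(c)=\sum_{t\le i<j}e_iu_i.$$
If $c$ is unranked, it gains $\sum_{t\le i<j}u_i+(u_j-1)/2$ from the completion, and so
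$$\Delta(c)=\sum_{t\le i<j}(2+e_i)u_i+(u_j-1)-e_jr_j=\sum_{t\le i<j}(2+e_i)u_i+e_ju_j.$$
Thus $\Delta\le e_tu_t$ on $L_t$, and $\Delta\ge e_tu_t$ on $C_{t+1}$. Hence $g(x)\ge g(\tau)$, while $|x|=1+\delta$.

**Part (b).** Take $k\ge2$, $m=k+3q$, and a rational $\beta$ with $0<\beta\le 2/(qm)$. For $j=1,\dots,q$:

- round $2j-1$ uses $(1,\beta,\dots,\beta,0)$ and drops two candidates;
- round $2j$ uses plurality and drops one.

A final plurality round selects the winner from the remaining $k$ candidates. The plurality rounds have $\delta_t=0$. The other $q$ rounds have $B_t=\beta/2$ and $A_t-B_t\ge1/r_t$, so $0<\delta_t\le m\beta/2$.

Write $L_{2j}=\{c_j\}$ and take $\tau=(p,c_1,\dots,c_q)$. Let $x$ be an optimal solution for $\tau$, of weight $\lambda$. By Theorem 3, $\lambda\le1+qm\beta/2\le2$. Put $\eta=\beta(1-\lambda/2)\ge0$.

Let $h_t(c)$ and $\ell_t(c)$ be the weights in $x$ that put $c$ first and last within $C_t$. As long as $c$ remains, $h_t(c)$ is non-decreasing in $t$.

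In round $t=2j-1$, a candidate $c$ scores $\beta\lambda+(1-\beta)h_t(c)-\beta\ell_t(c)$. One of the two members of $L_t$, say $z$, has $\ell_t(z)\le\lambda/2$. The gap between $c_j$ and $z$ under $\tau$ is $\beta$. Feasibility therefore gives $(1-\beta)(h_t(c_j)-h_t(z))\ge\eta$, and hence
$$h_{2j-1}(c_j)\ge h_{2j-1}(z)+\eta.$$
In the plurality round $2j$, feasibility gives
$$h_{2j}(y)\ge h_{2j}(c_j)+\mathbf 1[y=p]\qquad\text{for all } y\in C_{2j+1}.$$
By induction on $j$, we obtain $h_{2j}(y)\ge j\eta+\mathbf 1[y=p]$ for all $y\in C_{2j+1}$. Summing over the $k$ members of $C_{2q+1}$ yields $\lambda\ge1+kq\eta$. Therefore
$$\rho(F)-1\ \ge\ \frac{kq\beta}{2}\Big(1-\frac{qm\beta}2\Big)\ \ge\ \frac{k}{k+3q}\Big(1-\frac{qm\beta}2\Big)\,q\max_t\delta_t.$$
Choosing $k$ large and then $\beta$ small completes the proof. ∎
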